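# Breaking the 2ⁿ Barrier for Bayesian Network Structure Learning with In-Degree Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based structure learning asks for a directed acyclic graph on $n$ variables that maximizes a decomposable score. Dynamic programming solves the problem in time $2^n\mathrm{poly}(n)$. This base has not been lowered in two decades, even for two parents per variable, which is the smallest NP-hard case. In this work, we break the barrier for in-degree two. Specifically, we give a deterministic algorithm, called D-DP, that finds an optimal network in time $O(1.999999^n)$. The scores are arbitrary, and neither the candidate parents nor the out-degrees are restricted. D-DP avoids most of the middle of the subset lattice by forgetting variables that it has already placed. Our analysis shows that whenever no such detour exists, the second half of an optimal network has a short description and can be enumerated. For any constant in-degree, a variant runs in time $O((2-\epsilon)^n)$ and scores at least as well as every network with at most $(3/2-\delta)n$ arcs.

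## 1 Introduction

Score-based structure learning is a standard way to infer a Bayesian network from data. Every variable has a local score for each of its candidate parent sets, and the task is to choose one set per variable so that the graph is acyclic and the total score is maximal. The classic exact method is dynamic programming over subsets (Ott et al., 2004; Koivisto & Sood, 2004; Singh & Moore, 2005; Silander & Myllymäki, 2006). It (1) places the variables one at a time, (2) gives each its best parent set among those already placed, and (3) remembers only which variables have been placed. It visits $2^n$ states.

This running time is nearly linear in the input when all parent sets are allowed. In applications, however, the number of parents is usually capped by a small constant $k$. A study of gene regulation with few samples, for example, may allow two regulators per gene. The input then has only $O(n^3)$ scores, yet the number of states is unchanged. The case $k=1$ is a polynomial-time branching problem, and $k=2$ is NP-hard (Chickering, 1996). Harviainen et al. (2023) point out that no classical algorithm with a base below 2 is known for bounded in-degree. The published exceptions need further restrictions, such as a bounded-degree graph of candidate edges (Perrier et al., 2008). That restriction excludes a single regulator with many targets.

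This paper settles the question for $k=2$. Almost all of the $2^n$ states contain about half of the variables, so it suffices to cross the middle of the subset lattice cheaply. Our algorithm, **D**etour **D**ynamic **P**rogramming (D-DP), may delete a variable from the state and insert it again later. With this freedom, many networks can be built inside an exponentially small fraction of the lattice.

We then study the optimal networks for which these detours fail. With two parents per variable, the second half of such a network has almost no arcs to spare. It is rigid enough to be reconstructed from $0.995n$ bits.

Our contributions are the following:

- A formulation of structure learning as a shortest-walk problem with free deletions (Section 2);
- An algorithm, D-DP, that combines a restricted shortest-walk computation with a backward search (Section 3);
- A proof that D-DP solves every instance of in-degree two in time $O(1.999999^n)$ (Section 4);
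- An ancillary result for every constant in-degree, which competes with all sufficiently sparse networks in time $O((2-\epsilon)^n)$ (Section 5).

We do not resolve the unrestricted problem for $k\ge3$.

## 2 Problem formulation

We first define the learning problem (Section 2.1) and then restate it in terms of walks on subsets (Section 2.2).

**Notation.** The vertex set is $V=\{1,\dots,n\}$, and $d(S,S')=|S\triangle S'|$ is the Hamming distance. In a directed acyclic graph (DAG), $\mathrm{pa}(v)$ is the parent set of $v$, and a *sink* is a vertex without children. A set is *ancestral* if it contains the parents of all its members. Logarithms are in base 2. Appendix A lists the main symbols.

### 2.1 Score-based structure learning

An instance of in-degree $k$ gives each vertex $v$ a list $\mathcal L_v$ of sets $P\subseteq V\setminus\{v\}$ with $|P|\le k$, each with a real score $s_v(P)$. A *network* is a DAG $G$ on $V$ with $\mathrm{pa}(v)\in\mathcal L_v$ for all $v$. We assume that one exists, and we seek one that maximizes $\sum_v s_v(\mathrm{pa}(v))$. Equivalently, we minimize

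$$c(G)=\sum_{v}c_v(\mathrm{pa}(v)),\qquad c_v(P)=\max_{P'\in\mathcal L_v}s_v(P')-s_v(P)\ \ge 0 .$$

We sort every list by nondecreasing cost, breaking ties arbitrarily. Its first set is denoted $\mathrm{top}(v)$ and has cost zero.

Scores are only added, subtracted and compared, and we count each such operation as one step. For integer scores, the bit complexity has an additional factor polynomial in their length.

### 2.2 Networks as walks

**Definition 1 (Walk).** A *state* is a set $S\subseteq V$. A *walk* is a sequence of moves of two kinds:

- *insert* a vertex $v\notin S$ with a set $P\in\mathcal L_v$ such that $P\subseteq S$, at cost $c_v(P)$;
- *delete* a vertex $v\in S$, at cost zero.

A walk is *complete* if it leads from $\emptyset$ to $V$.

Inserting the vertices of a network $G$ in topological order gives a complete walk of cost $c(G)$. The converse holds even when deletions are used.

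**Lemma 1.** Given a complete walk, assign to each vertex the set used at its first insertion. The result is a network whose cost is at most that of the walk.

*Proof.* The assigned parents of $v$ were first inserted before $v$, so the graph is acyclic. All other moves have nonnegative cost. ∎

It is therefore enough to search a family of walks that contains one of optimal cost.

## 3 Detour dynamic programming

In this section and the next, $k=2$. D-DP uses the parameters

$$t=\Big\lfloor \frac n2-\frac n{1920}\Big\rfloor,\qquad w=n-2t,\qquad z=w+4\lceil n^{2/3}\rceil,\qquad h=0.0043\,n .$$

Here $w\approx n/960$ is the width of the band of layers that we want to avoid. For all large $n$,

$$2w+2z+9n/10^5\ \le\ h\ \le\ t-z. \tag{1}$$

For the finitely many other values of $n$, we run the classic dynamic program.

> **Algorithm 1: D-DP**
>
> 1. **input:** sorted lists $\mathcal L_v$ and costs $c_v$
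> 2. Greedily find a maximal collection $\mathcal M$ of pairwise disjoint sets $F_v=\{v\}\cup\mathrm{top}(v)$, and let $X$ be their union
> 3. **if** $|\mathcal M|\ge n/10^5$, set $\mathcal R=\mathcal R_{\rm top}$ and use no shortcuts
> 4. **else** set $\mathcal R=\mathcal R_{\rm ball}\cup\mathcal R_{\rm split}$ and compute shortcuts with Algorithm 2
> 5. With Dijkstra's algorithm, find a cheapest complete walk made of moves between states of $\mathcal R$ and shortcuts
> 6. **return** the network given by Lemma 1

A *shortcut* is a precomputed sequence of insertions from a state of size $t$ to $V$, treated as a single edge. We now define the three regions and the search that produces the shortcuts.

**Disjoint top sets.** A set $F_v\in\mathcal M$ is *pending* in $S$ if $\mathrm{top}(v)\subseteq S$ and $v\notin S$. The region $\mathcal R_{\rm top}$ contains all states with at most one pending set. It also contains the initial segments, in increasing order, of $V_0=\{v:\{v\}\in\mathcal M\}$.

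**Balls.** A *center* is either a cyclic interval of $V$, including $\emptyset$ and $V$, or a parity set

$$I_a=\{v\in V:\langle a,\mathrm{bin}(v)\rangle=1\},\qquad a\in\mathbb F_2^{\lceil\log(n+1)\rceil},$$

where $\mathrm{bin}(v)$ is the binary expansion of $v$. There are $O(n^2)$ centers. The region $\mathcal R_{\rm ball}$ consists of the states within distance $t$ of some center. In particular, it contains all states of size at most $t$ or at least $n-t$.

**Couples.** In line 4 we have $|X|\le3n/10^5$. By the maximality of $\mathcal M$, the top set of every $v\notin X$ meets $X$. It therefore has at most one element outside $X$, which we call $\nu(v)$ when it exists.

A *couple* is a pair $\{u,v\}\subseteq V\setminus X$ with $\nu(u)=v$ and $\nu(v)=u$. Distinct couples are disjoint. A state *splits* a couple if it contains exactly one member. The region $\mathcal R_{\rm split}$ consists of the states that split at least $n/4+w$ couples.

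**Shortcuts.** Algorithm 2 tries to rebuild the second half of a network, starting from its sinks. A search node stores a set $R$ of vertices with assigned parent sets, a queue, and a label *open* or *closed* for each couple. Its *weight* is the product of the factors along its path from the root.

> **Algorithm 2: Backward search**
>
> Create one root for every $K\subseteq V$ with $|K|\le h$ and every $Q\subseteq X\cup\bigcup_{a\in K}\mathrm{top}(a)$. At this root, $R=K$ with top sets assigned, the queue holds $Q$, and the closed couples are those meeting $K\cup Q$.
>
> Explore all nodes of weight at least $2^{-0.95n}$, using the following rules.
>
> 1. **The queue has head $v$.** Stop if $v\in R$ or if every set of $\mathcal L_v$ meets $R$. Otherwise, let $P$ be the first set of $\mathcal L_v$ disjoint from $R$, and let $\varphi$ be the number of its elements that lie in open couples. There are two kinds of children.
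>    - *Skip*, for each $a\in P$ in an open couple. Add $a$ to $R$ with its top set and close its couple. The factor is $1/4$.
>    - *Accept*, for each $P'\subseteq P$. Move $v$ from the queue to $R$ with parent set $P$, append $P'$ to the queue, and close all couples meeting $P$. The factor is $\frac{31}{64}2^{-\varphi/2}$ if $|P'|=1$, and $\frac1{64}2^{-\varphi/2}$ otherwise.
> 2. **The queue is empty and some couple is open.** Close the first open couple. Add one member, the other member, or neither to $R$, with its top set. Each of these three children has factor $1/4$.
> 3. **The queue is empty and all couples are closed.** If $|R|=n-t$ and the assigned parent sets create no cycle, output the shortcut from $V\setminus R$ that inserts $R$ in topological order.

The search never guesses a parent set among its $O(n^2)$ candidates. It reads the set off the sorted list and branches on a constant number of outcomes.

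## 4 Analysis of D-DP

We now state the main result, which we discuss in Section 4.1.

**Theorem 1.** For every instance of in-degree two, D-DP returns an optimal network in deterministic time $O(1.999999^n)$.

The complete proof is in Appendix B. Its main steps are as follows.

**Step 1.** Each region has at most $2^ne^{-w^2/(2n)}\mathrm{poly}(n)$ states. The factors below any search node sum to at most one, which limits Algorithm 2 to $2^{0.995n}\mathrm{poly}(n)$ nodes. When $\mathcal M$ is large, inserting pending vertices immediately keeps an optimal walk inside $\mathcal R_{\rm top}$. It remains to show correctness in line 4.

**Step 2.** Fix an optimal network and an ancestral set $U$ of size $t$, and write $Y=V\setminus U$. An optimal walk stays inside $\mathcal R$ in each of three situations:

- at least $w$ vertices of $Y$ have all their parents in $U$;
- a suitable set of $z$ vertices of $U$ can be deleted and restored later at no cost;
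- $U$ splits unusually many couples.

**Step 3.** Suppose that none of these applies. Almost every vertex of $Y$ then has a parent in $Y$, and so at most one parent in $U$. Meanwhile, almost every vertex of $U$ is needed by $Y$, either as a parent of a non-sink or because it forms a couple with a sink. Since $|U|\approx|Y|$, there is almost no slack. All but $h$ vertices of $Y$ are either such coupled sinks or non-sinks with at most one parent in $Y$.

**Step 4.** In this last case, one branch of Algorithm 2 rebuilds $Y$. Almost every accept step appends exactly one vertex to the queue, and each couple is closed only once. The branch therefore has weight at least $2^{-0.95n}$, and its shortcut is found.

### 4.1 Discussion of the running time

Theorem 1 is a worst-case statement. It does not require the scores to come from data, to take few values or to be separated by a margin. The optimal network may contain vertices with linearly many children.

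The gain in the base is small because avoiding a band of width $w$ saves only a factor $e^{-w^2/(2n)}$, while the backward search requires $w/n$ to be small. We have not optimized the constants. The algorithm uses exponential space and is not intended as a practical solver.

The bound of two parents is essential to Step 3. With three parents, $Y$ has enough arcs to use all of $U$ without becoming rigid.

## 5 D-DP competes with sparse networks of any in-degree

The first two detours of Step 2 are valid for every $k$. For a sparse network, one of them is always available.

**Theorem 2.** Fix $k\ge1$ and $\delta\in(0,1)$, and let $\gamma=\delta/(2k+3)$. There is a deterministic algorithm for instances of in-degree $k$ that runs in time $2^ne^{-\gamma^2n/2}\mathrm{poly}(n)$ and has the following guarantee. For every network $G$ with at most $(3/2-\delta)n$ arcs, it returns a network of cost at most $c(G)$.

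The returned network may itself have more arcs. In particular, it is optimal whenever some optimal network has average in-degree at most $3/2-\delta$. The proof is in Appendix C.

## 6 Related work

We review the closest results on structure learning and the techniques that our proof draws on.

**Exact structure learning.** The dynamic programs cited in Section 1 give the best previous classical bound for in-degree two. Parviainen & Koivisto (2013) trade time for space by covering vertex orders with partial orders. Shortest-path search (Yuan & Malone, 2013) and integer programming (Bartlett & Cussens, 2017) are often much faster in practice, but have no better worst-case guarantee. Harviainen et al. (2023) obtain time $O(1.817^n)$ for subexponentially many candidate sets on a quantum computer with quantum memory.

**Restricted and approximate learning.** Faster algorithms exist when the graph of candidate edges is restricted (Perrier et al., 2008; Ganian & Korchemna, 2021), or when an approximate score suffices (Ziegler, 2008; Kundu et al., 2024). For polytrees of bounded in-degree, Harviainen et al. (2026) reach time $O((2+\epsilon)^n)$.

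**Faster dynamic programming over subsets.** Bases below 2 are known for the traveling salesman problem in bounded-degree graphs (Björklund et al., 2012), scheduling with precedence constraints (Cygan et al., 2014), and large set covers (Nederlof, 2016). Our choice between a large packing and a small hitting set follows the matching argument of Cygan et al. Using many representations of one solution to get past the middle layer is central to Nederlof's algorithm.

**Other tools.** Inserting a vertex as soon as its top set is available is the optimal path extension rule of Karan & Zola (2016). Our walks are a weighted form of the pebble game (see Hopcroft et al., 1977). Lemma 4 uses the cycle lemma of Dvoretzky & Motzkin (1947).

## 7 Conclusion

We showed that an optimal Bayesian network with two parents per variable can be found exponentially faster than by dynamic programming over all subsets, for arbitrary scores. The proof shows that an optimal network either admits a detour around the typical middle states or has a second half with a short description. The detours alone handle sparse networks of any constant in-degree.

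The main remaining question is whether every constant $k\ge3$ admits a base below 2. It would also be valuable to find a substantially smaller base for $k=2$.

## Appendix A. List of symbols

| Symbol | Meaning |
|---|---|
| $t$, $w=n-2t$ | Radius of the balls and width of the middle band |
| $z$, $h$ | Size of a spare set and bound on exceptional vertices |
| $X$, $\nu(v)$ | Union of $\mathcal M$ and the top parent of $v$ outside $X$ |
| $U$, $Y$ | Ancestral set of size $t$ and its complement, of size $t+w$ |
| $\Sigma$, $N$ | Sinks and non-sinks in $Y$ |
| $L$, $\Sigma_0$ | Locked sinks and the other sinks in $Y$ |
| $B$ | Vertices of $N$ with two parents in $Y$ |
| $D$ | Unmarked vertices of $U$ |

## Appendix B. Proof of Theorem 1

We bound the running time (B.1), construct the detours (B.2), describe the networks that have none (B.3), and analyze the backward search (B.4). Section B.5 combines these parts.

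### B.1 Running time

We use Hoeffding's (1963) inequality: a sum of $m$ independent fair bits exceeds its mean by $\lambda\ge0$ or more with probability at most $e^{-2\lambda^2/m}$. The same bound holds for the lower tail.

**Lemma 2.** D-DP runs in time $O(1.999999^n)$.

*Proof.* Let $S$ be a uniformly random state.

- Its distance from a fixed center is at most $t=(n-w)/2$ with probability at most $e^{-w^2/(2n)}$.
- It splits each of the at most $n/2$ couples independently with probability $1/2$. Hence it lies in $\mathcal R_{\rm split}$ with probability at most $e^{-4w^2/n}$.
- The $m=|\mathcal M|$ sets of $\mathcal M$ are pending independently, each with probability at least $1/8$. At most one is pending with probability at most $m(7/8)^{m-1}$. In line 3, this is $O(ne^{-1.3\cdot10^{-6}n})$.

Since $w\ge n/960$, we get $|\mathcal R|\le 2^ne^{-5.4\cdot10^{-7}n}\mathrm{poly}(n)$ in both cases. Testing membership in $\mathcal R$ and listing the moves from a state take polynomial time.

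In Algorithm 2, a vertex outside $X$ has at most one top parent outside $X$, and a vertex in $X$ has at most two. Thus

$$\Big|X\cup\bigcup_{a\in K}\mathrm{top}(a)\Big|\le |K|+2|X|. \tag{2}$$

The number of roots is therefore at most $(en/h)^h\,2^{h+2|X|}\le2^{0.045n}$.

The factors in rule 1 sum to at most $\varphi/4+2^{-\varphi/2}$, which is at most 1 for $\varphi\in\{0,1,2\}$. Those in rule 2 sum to $3/4$. Each tree thus has at most $2^{0.95n}$ explored nodes at any depth. Every step closes a couple or adds a vertex to $R$, so the depth is $O(n)$. The search takes time $2^{0.995n}\mathrm{poly}(n)$, which also bounds the number of shortcuts.

Dijkstra's algorithm applies because all costs are nonnegative. Finally, both $2e^{-5.4\cdot10^{-7}}$ and $2^{0.995}$ are smaller than $1.999999$. ∎

### B.2 Detours

In this subsection, $G$ is any network. A region *captures* $G$ if it contains all states of some complete walk of cost at most $c(G)$.

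**Lemma 3.** $\mathcal R_{\rm top}$ captures $G$.

*Proof.* First insert $V_0$ in increasing order, using the empty top sets. No set is then pending. Next follow a topological order of $G$, inserting each absent vertex with its parents in $G$.

By disjointness, such an insertion makes at most one set $F_v$ pending. When this happens, insert $v$ immediately with its top set. This costs nothing and, again by disjointness, leaves no set pending. ∎

From now on, $U$ is an ancestral set of size $t$ and $Y=V\setminus U$. A vertex of $Y$ is *ready* if all its parents lie in $U$. Lemmas 4 and 5 hold for any in-degree and any integer $0\le t<n/2$, with $w$ and $z$ defined from $t$ as in Section 3.

**Lemma 4.** If at least $w$ vertices are ready, then $\mathcal R_{\rm ball}$ captures $G$.

*Proof.* Let $A$ consist of $w$ ready vertices. Put $\sigma(v)=1$ on $U$, $\sigma(v)=0$ on $A$, and $\sigma(v)=-1$ on the remaining $t$ vertices. The total is zero. By starting just after a minimum prefix sum, we can rotate $1,\dots,n$ into an order $v_1,\dots,v_n$ in which all prefix sums of $\sigma$ are nonnegative.

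The sets $I_j=\{v_1,\dots,v_j\}$ are centers. For $S_j=U\cup(A\cap I_j)$,

$$d(S_j,I_j)=|U\setminus I_j|+|I_j\setminus(U\cup A)|=t-\sum_{i\le j}\sigma(v_i)\le t .$$

Insert $U$ in topological order, then $A$ in the rotated order, and then the other vertices in topological order. Every state has size at most $t$, equals some $S_j$, or has size at least $n-t$. ∎

For $Z\subseteq U$, let $G^Z$ be the digraph obtained from $G$ by replacing the parents of each vertex of $Z$ with its top set, and then restricting to $Y\cup Z$. We call $Z$ *spare* if $|Z|=z$, the digraph $G^Z$ is acyclic, and at most $t-z$ vertices of $Y$ are reachable from $Z$ in $G^Z$.

**Lemma 5.** If a spare set exists, then $\mathcal R_{\rm ball}$ captures $G$.

*Proof.* At least $m=w+z$ vertices of $Y$ are not reachable from $Z$. The set of these vertices is ancestral in $G^Z$. Hence $G^Z$ has a topological order whose first $m$ vertices $y_1,\dots,y_m$ lie in $Y$. For a parity set $I$, define

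$$S_j=(U\setminus Z)\cup\{y_1,\dots,y_j\}\cup(Z\cap I),\qquad 0\le j\le m .$$

Choose $I=I_a$ with $a$ uniform. The vectors $\mathrm{bin}(v)$ are distinct and nonzero, so the indicators of $v\in I$ are pairwise independent fair bits. The sets $S_j$ and $I$ agree on $Z$, and $S_j\setminus Z$ does not depend on $I$. Thus $d(S_j,I)$ has mean $(n-z)/2$ and variance at most $n/4$.

Let $\rho=\lceil n^{2/3}\rceil$. At most $2n^{1/3}$ of the indices $j$ are multiples of $\rho$. The expected sum of squared deviations at these indices is at most $n^{4/3}/2\le\rho^2$. Fix $I$ for which each of these deviations is at most $\rho$. One insertion changes the distance by one, so for every $j$,

$$d(S_j,I)\le\frac{n-z}2+2\rho=t .$$

Now insert $U$ and delete $Z\setminus I$. This reaches $S_0$ through states of size at most $t$. Then follow the chosen order of $G^Z$, skipping vertices that are present. Use the parents in $G$ for vertices of $Y$ and the top sets for vertices of $Z$. Every required parent is in $U\setminus Z$ or earlier in the order, so these moves are valid.

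The first $m$ insertions produce $S_1,\dots,S_m$. All later states have size at least $t-z+m=n-t$. Reinsertions are free, so the walk costs $c(G)$. ∎

**Lemma 6.** If $U$ splits at least $n/4+2w$ couples, then $\mathcal R_{\rm ball}\cup\mathcal R_{\rm split}$ captures $G$.

*Proof.* Follow a topological order that starts with $U$. A state of size between $t$ and $n-t$ differs from $U$ in at most $w$ vertices. It therefore splits at least $n/4+w$ couples. ∎

### B.3 Optimal networks without a detour

For the rest of Appendix B, D-DP is in line 4. Among all optimal networks, fix $G$ to minimize the sum of the list positions of its parent sets. Let $U$ be the first $t$ vertices of a topological order of $G$.

**Lemma 7.** Suppose that $R$ contains all proper descendants of $v$ and is disjoint from $\mathrm{pa}(v)$. Then $\mathrm{pa}(v)$ is the first set of $\mathcal L_v$ disjoint from $R$. In particular, every sink uses its top set.

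*Proof.* An earlier set disjoint from $R$ contains no descendant of $v$. Substituting it for $\mathrm{pa}(v)$ would preserve acyclicity, would not increase the cost, and would decrease the sum of positions. ∎

Let $\Sigma$ be the set of sinks of $G$ in $Y$, and let $N=Y\setminus\Sigma$. A couple is *locked* if it consists of a sink $a\in\Sigma$ and a vertex of $U$ with no child in $N$. We then call $a$ locked as well. Let $L$ be the set of locked sinks and $\Sigma_0=\Sigma\setminus L$. Let $B$ be the set of vertices of $N$ with two parents in $Y$.

We *mark* a vertex of $U$ if at least one of the following holds:

- it belongs to $X$ or has a child in $X$;
- it has a child in $N$;
- it belongs to a locked couple.

Let $D$ be the set of unmarked vertices of $U$.

**Lemma 8.** Suppose that fewer than $w$ vertices are ready and that no spare set exists. Then $|D|<2z$ and $|\Sigma_0|+|B|\le h$.

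*Proof.* A vertex of $N$ has at most two parents in $U$ if it is ready, none if it is in $B$, and at most one otherwise. The three marking rules therefore mark at most

$$3|X|+(|N|-|B|+w)+|L|$$

vertices. Since $|N|+|L|=t+w-|\Sigma_0|$, this gives

$$|\Sigma_0|+|B|\le|D|+2w+3|X| . \tag{3}$$

By (1), it suffices to prove $|D|<2z$. Suppose that $|D|\ge2z$. We construct a spare set.

*Acyclicity.* In $G^D$, all in-neighbors of a vertex of $N$ lie in $N$. As $G$ is acyclic, no cycle of $G^D$ meets $N$. All in-neighbors of a vertex of $\Sigma\cap X$ also lie in $N$, so no cycle meets $\Sigma\cap X$.

Every cycle thus lies in $D\cup(\Sigma\setminus X)$. These vertices are outside $X$ and use their top sets in $G^D$. The predecessor of $v$ on a cycle must therefore be $\nu(v)$, so distinct cycles are vertex-disjoint.

No arc joins two vertices of $\Sigma$. A cycle with fewer than two vertices of $D$ would hence be a couple $\{u,a\}$ with $u\in D$ and $a\in\Sigma$. Since $u$ has no child in $N$, this couple would be locked and $u$ would be marked. So every cycle has at least two vertices of $D$.

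Remove one vertex of $D$ from each cycle. The remaining set $Z_0\subseteq D$ satisfies $|Z_0|\ge|D|/2\ge z$, and $G^Z$ is acyclic for every $Z\subseteq Z_0$.

*Reachability.* The parents of a locked sink are its partner and a vertex of $X$, and neither is in $D$. Together with the marking rules, this shows that every child in $Y$ of a vertex of $D$ lies in $\Sigma_0\setminus X$. Each such sink has at most one parent outside $X$, and so at most one parent in $D$.

Let $Z$ consist of the $z$ vertices of $Z_0$ with the fewest children in $Y$. By (3), $|D|\le 2|Z_0|$, $z\le|Z_0|$ and (1), the total number of these children is at most

$$\frac{z\,|\Sigma_0|}{|Z_0|}\le 2z+2w+3|X|\le t-z .$$

In $G^Z$, every arc leaving $\Sigma$ ends in $Z$. These children are therefore the only vertices of $Y$ reachable from $Z$. Thus $Z$ is spare, a contradiction. ∎

### B.4 The backward search finds the second half

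**Lemma 9.** Suppose that the hypotheses of Lemma 8 hold and that $U$ splits fewer than $n/4+2w$ couples. Then Algorithm 2 outputs a shortcut from $U$ that inserts $Y$ with its parent sets in $G$.

*Proof.* We describe a branch that produces this shortcut and then bound its weight.

**The root.** Let $K=\Sigma_0$, and let $Q$ be the set of vertices of $N$ with no child in $N$. Lemma 8 gives $|K|\le h$. Each $v\in Q$ has a child $a\in\Sigma$, so $v\in\mathrm{top}(a)$. If $a$ is locked, its parent outside $X$ lies in $U$, and hence $v\in X$. Otherwise $a\in K$. Thus $(K,Q)$ defines a root, and (2) gives

$$|Q|\le|\Sigma_0|+2|X| . \tag{4}$$

**The branch.** We maintain three invariants.

1. $\Sigma_0\subseteq R\subseteq Y$, and all assigned parent sets agree with $G$.
2. The couple of every sink in $L\setminus R$ is open.
3. Every vertex of $R\cap N$ has all its children in $N$ inside $R$. The queue lists, once each, the vertices of $N\setminus R$ with that property.

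They hold at the root, since no locked couple meets $K\cup Q$.

Suppose that the queue has head $v$. By invariant 3, the set $R\cup\Sigma$ contains all proper descendants of $v$ and is disjoint from $\mathrm{pa}(v)$. Lemma 7 shows that $\mathrm{pa}(v)$ is the first set of $\mathcal L_v$ disjoint from $R\cup\Sigma$. In particular, the set $P$ in rule 1 exists. There are two cases.

- If $P$ contains a sink $a\in\Sigma$, then $a\in L\setminus R$ and its couple is open. We take the skip child for $a$.
- Otherwise $P$ is disjoint from $R\cup\Sigma$, so $P=\mathrm{pa}(v)$. We take the accept child in which $P'$ consists of the parents of $v$ in $N$ whose only child in $N\setminus R$ is $v$. No locked couple meets $P$, because neither of its members has a child in $N$.

Both choices preserve the invariants. When the queue becomes empty, acyclicity and invariant 3 imply $N\subseteq R$. In rule 2, we then add the sink of each open locked couple and add nothing for the other couples. The branch ends with $R=Y$ and outputs the required shortcut.

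**Counting the steps.** The branch has $|N|$ accept steps. Its other steps have factor $1/4$. There are $|L|+q$ of them, where $q$ counts the couples that are not locked and are still open when the queue becomes empty. We need three estimates.

First, consider a couple counted by $q$. It does not meet $K\cup Q$, and neither member has a child in $N$. Every vertex of $Y\setminus L$ is in $K\cup Q$ or has a child in $N$. Both members therefore lie in $U$, and each is unmarked unless it has a child in $X$. By Lemma 8,

$$2q\le|D|+2|X|\le2z+2|X| . \tag{5}$$

Second, let $n_i$ be the number of accept steps with $|P'|=i$. Each vertex of $N\setminus Q$ is appended exactly once, so $n_0=n_2+|Q|$. Also $n_2\le|B|$. By (4) and Lemma 8,

$$n_0+n_2\le2|B|+|\Sigma_0|+2|X|\le2h+2|X| . \tag{6}$$

Third, let $\Phi$ be the sum of $\varphi$ over the accept steps. Only couples that are not locked contribute, and there are at most $n/2-|L|$ of them. Each contributes at one step at most, since that step closes it. The contribution is two if the couple equals the accepted set $\mathrm{pa}(v)$, and one otherwise.

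If the contribution is two, then $v$ is ready, or $v\in B$, or $U$ splits the couple. Every locked couple is split by $U$, so at most $n/4+2w-|L|$ other couples are split. Hence

$$\Phi\le\Big(\frac n2-|L|\Big)+w+|B|+\Big(\frac n4+2w-|L|\Big)\le\frac{3n}4-2|L|+3w+h . \tag{7}$$

**The weight.** Write the final weight as $2^{-\Lambda}$. An accept step contributes $\varphi/2+\log(64/31)\le\varphi/2+1.046$ to $\Lambda$ if $|P'|=1$, and $\varphi/2+6$ otherwise. Therefore

$$\Lambda\le2|L|+2q+1.046\,|N|+\frac\Phi2+5(n_0+n_2).$$

Substituting (5)–(7) and $|L|+|N|\le(n+w)/2$ gives

$$\Lambda\le\frac{7n}8+(2w+2z+2|X|)+10.5\,h+0.046\,|N|+10|X| .$$

By (1), the expression in parentheses is at most $h$. Also $4w\le h$, so $|N|\le0.501n$. Thus

$$\Lambda\le(0.875+0.04945+0.02305+0.0003)\,n<0.95\,n .$$

Weights only decrease along a branch, so every node of this branch is explored. ∎

### B.5 Completing the proof

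Lemma 2 gives the running time. In line 3, Lemma 3 provides a walk of optimal cost.

In line 4, take $G$ and $U$ as in Section B.3. If Lemma 4, 5 or 6 applies, then $\mathcal R$ captures $G$. Otherwise Lemma 9 applies. Inserting $U$ in topological order and then taking that shortcut gives an allowed walk of cost $c(G)$.

In all cases, line 5 finds a complete walk whose cost is at most the optimum. By Lemma 1, the returned network is optimal. ∎

## Appendix C. Proof of Theorem 2

Set $t=\lfloor(1-\gamma)n/2\rfloor$, so that $\gamma n\le w<\gamma n+2$. Run lines 5 and 6 of Algorithm 1 with $\mathcal R=\mathcal R_{\rm ball}$ and no shortcuts. The bound on the balls in the proof of Lemma 2 gives the running time. For $n$ below a constant depending on $k$ and $\delta$, use the classic dynamic program.

Let $G$ have at most $(3/2-\delta)n$ arcs. By Lemma 1, it suffices to show that $\mathcal R_{\rm ball}$ captures $G$. In a topological order of $G$, let $U$ be the first $t$ vertices and $W$ the next $w$. Put $Y=V\setminus U$.

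If the subgraph induced on $U\cup W$ has at least $w$ sinks, remove $w$ of them. What remains is an ancestral set of size $t$ for which the removed vertices are ready, so Lemma 4 applies. It also applies if $Y$ has at least $w$ ready vertices with respect to $U$.

Suppose that neither holds. Then at least $t$ arcs lie inside $U\cup W$. At most $kw$ of them enter $W$, so at least $t-kw$ lie inside $U$. Moreover, at least $|Y|-w=t$ arcs lie inside $Y$. The number of arcs from $U$ to $Y$ is thus at most $(3/2-\delta)n-2t+kw$. The set $D'$ of vertices of $U$ without a child in $Y$ satisfies

$$|D'|\ge3t-(3/2-\delta)n-kw=\delta n-(k+3/2)w .$$

Order $D'$ uniformly at random, and keep each vertex that comes after all its top parents in $D'$. Each vertex is kept with probability at least $1/(k+1)$. Hence some subset of $D'$ of size at least $|D'|/(k+1)$ contains no cycle of top-set arcs.

Since $\delta=(2k+3)\gamma$, this size is at least

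$$\frac{(k+3/2)\gamma n}{k+1}-O(1),$$

which exceeds $z=\gamma n+O(n^{2/3})$ for large $n$. Let $Z$ consist of $z$ vertices of that subset. The digraph $G^Z$ has no arc from $Z$ to $Y$, and it is acyclic on each of the two parts. So $Z$ is spare, and Lemma 5 completes the proof. ∎
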